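# Exact minimax risk for concentrated relative densities and the limits of plug-in smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract** A smooth relative density $r$ is estimated from two independent samples of comparable sizes $n$ and $m$, under the constraint $\int (r'')^2\le Q$. When $Q\to\infty$ and $Q=o(n^5)$, we find the minimax mean integrated squared error with its exact constant. Beyond the threshold $Q\asymp n^{5/6}$ it is dominated by a term absent from the AMISE of Molanes-López and Cao (2008). In maximal risk, their unsmoothed-reference estimator with the AMISE-optimal bandwidth loses a factor of about 1.40 or more below this threshold, nothing when $n^{5/6}\ll Q\ll n^{5/2}$, and up to 2 when $Q\asymp n^{5/2}$. Their rank-based solve-the-equation selector is asymptotically no better than the zero estimator when $n^{11/5}\le Q\ll n^{5/2}$.

**Keywords** Minimax lower bound · Pinsker constant · Relative density · Solve-the-equation rules · Two-sample problem

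## 1 Introduction

Medical and social studies often compare a group of interest with a reference group. To compare whole distributions, it is convenient to describe one on the quantile scale of the other. If $X_0$ and $X$ have distribution functions $F_0$ and $F$, the relative distribution and the relative density are
$$R(t)=P(F_0(X)\le t),\qquad r(t)=R'(t),\qquad 0<t<1.$$
Kernel estimators of $r$ were studied by Ćwik and Mielniczuk (1993), Cao et al. (2000) and Handcock and Janssen (2002). Molanes-López and Cao (2008), hereafter MC, derived the asymptotic mean integrated squared error (AMISE) and built plug-in bandwidth selectors on it. For the related density ratio on the original scale, Holzmann and Meister (2026) obtain minimax rates over fixed Hölder balls.

These results keep the density, or its smoothness class, fixed. The relative densities simulated in MC, however, are narrow peaks, and the reference sample misplaces a peak at $t$ by about $\{t(1-t)/n\}^{1/2}$. We determine when this displacement matters and how far any estimator can improve on the kernel method. To do so we let the bound $Q$ on $\int(r'')^2$ grow with $n$, which admits peaks of width $Q^{-1/5}$. For $Q=o(n^5)$, one formula gives the exact minimax risk. We know of no earlier lower bound for this setting.

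Several ingredients are borrowed. The high-frequency part follows Pinsker (1980), Efromovich and Pinsker (1982) and Golubev and Nussbaum (1990), and uses the van Trees inequality of Gill and Levit (1995). The functional that measures displacement appears, for quantile functions, in Bobkov and Ledoux (2019), and unobserved uniform positions cause a similar error in graphon estimation (Klopp et al. 2017). The limit problem for peaks of width $n^{-1/2}$ is the predictive density problem of Kubokawa et al. (2015). Our explicit constants come from two inequalities of Nash type, with compactly supported extremals as in Carlen and Loss (1993) and Bouin et al. (2018).

Section 2 gives a uniform expansion of the risk and the minimax theorem. Section 3 treats bandwidth selection, and Sect. 4 revisits a simulation model of MC. The proofs are in Sect. 5.

## 2 Kernel estimators and the minimax risk

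We observe independent samples $X_{01},\dots,X_{0n}$ from $F_0$ and $X_1,\dots,X_m$ from $F$, with $m/n\to\lambda\in(0,\infty)$. With $F_{0n}$ the empirical distribution function of the first sample and $K_h=h^{-1}K(\cdot/h)$, the first estimator of MC is
$$\hat r_h(t)=\frac1m\sum_{j=1}^mK_h\big(t-F_{0n}(X_j)\big).$$
We assume the following conditions throughout.

- (F1) $F_0$ and $F$ have continuous densities.
- (R1) $r$ is a twice continuously differentiable density on $\mathbb R$, supported in $[0,1]$.
- (K) $K$ is symmetric and twice continuously differentiable, $\int K=1$, and $K,K',K''$ are $O(|x|^{-4})$.

The first two are those of MC, and (K) is weaker than their kernel condition. Write $C(g)=\int_{\mathbb R}g^2$, let $\|\cdot\|$ be the norm of $L^2[0,1]$, and put $\mathrm{MISE}(\hat r)=E\|\hat r-r\|^2$. The $N(0,v)$ density is $\phi_v$, and $a\ll b$ means $a/b\to0$.

For nonnegative $K$ and $d_K=\int x^2K$, the expression found by MC is
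$$\mathrm{AMISE}(h)=\tfrac14h^4d_K^2C(r'')+\frac{C(K)}h\Big(\frac1m+\frac{C(r)}n\Big).$$
Uniformity in $r$ requires one more term, involving $J(r)=\int_0^1t(1-t)r'(t)^2dt$.

**Theorem 1** *Let*
$$\Lambda=\|K_h*r-r\|^2+\frac{C(K)}h\Big(\frac1m+\frac{C(r)}n\Big)+\frac{J(r)}n .$$
*For $1/n\le h\le1$, with $c$ depending only on $K$ and on bounds for $m/n$,*
$$\big|\mathrm{MISE}(\hat r_h)^{1/2}-\Lambda^{1/2}\big|\le c\,\{h^{1/4}+(nh)^{-1/2}\}\Big\{\frac{C(r)}{nh}+\frac{C(r')}n\Big\}^{1/2}+\frac{c\,\|r''\|}{n}.$$

The term $J(r)/n$ lies inside the remainder called $I_{23}$ in MC, which is negligible for fixed $r$.

Let $\mathcal S(Q)$ be the set of pairs $(F_0,F)$ satisfying (F1), (R1) and $C(r'')\le Q$. Define
$$\mathcal M_n(Q)=\inf_{\hat r}\sup_{\mathcal S(Q)}\mathrm{MISE}(\hat r),$$
where the infimum is over all estimators based on the two samples. Let $\mathcal G$ be the set of compactly supported $C^2$ densities $g$ on $\mathbb R$ with $C(g'')\le1$.

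Let $\ell_0\approx3.9266$ and $\ell_1\approx4.4934$ be the first positive roots of $\tan\ell=\tanh\ell$ and $\tan\ell=\ell$. Put
$$\kappa_0=5\{8(\ell_0-\tanh\ell_0)\}^{-4/5}\approx0.401,\qquad \kappa_1=\frac53\Big(\frac9{4\ell_1^3}\Big)^{2/5}\approx0.380,$$
$$P=\Big(\frac{80}{81\pi^4}\Big)^{1/5},\qquad P_*=\Big(\frac49\Big)^{4/25}\Big(\frac59\Big)^{1/5}P .$$
Here $P$ is Pinsker's constant for two derivatives. Our main result is the following.

**Theorem 2** *Suppose $Q\to\infty$ and $Q=o(n^5)$, and let $s^2=Q^{2/5}/(4n)$. Then*
$$\mathcal M_n(Q)\sim\sup_{g\in\mathcal G}\Big[Q^{1/5}\{C(g)-C(g*\phi_{s^2})\}+P\,\frac{Q^{9/25}}{n^{4/5}}\,C(g)^{4/5}\{1-C(g'')\}^{1/5}\Big].\tag{1}$$
*In particular,*
$$\mathcal M_n(Q)\sim\begin{cases}P_*\kappa_0^{4/5}\,Q^{9/25}n^{-4/5}\approx0.150\,Q^{9/25}n^{-4/5},& Q\ll n^{5/6},\\[2pt] \tfrac14\kappa_1\,Q^{3/5}n^{-1}\approx0.095\,Q^{3/5}n^{-1},& n^{5/6}\ll Q\ll n^{5/2},\\[2pt] \kappa_0\,Q^{1/5},& Q\gg n^{5/2}.\end{cases}\tag{2}$$

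*Remark 1* The minimized AMISE is $O(Q^{9/25}n^{-4/5})$ uniformly over $\mathcal S(Q)$. For $Q\gg n^{5/6}$ it is therefore of smaller order than the maximal risk of every estimator. In that range the lower bound is proved with $F$ known and $F_0$ in a smooth one-parameter family. Smoothing $F_{0n}$, as the second estimator of MC does, cannot avoid it.

*Remark 2* The proof identifies optimal estimators. In the middle range of (2), $\hat r_h$ is asymptotically minimax for every kernel satisfying (K) and every bandwidth with
$$Q^{-2/5}\ll h\ll n^{-1/4}Q^{-1/10}.\tag{3}$$
The standard Gaussian kernel with $h=1/(2\sqrt n)$, which needs no tuning, is asymptotically minimax whenever $n^{5/4}\ll Q\ll n^5$.

## 3 Bandwidth selectors

### 3.1 The AMISE-optimal bandwidth

Plug-in rules aim at the minimizer $h_{\rm AMISE}(r)$ of the AMISE. Let $\mathcal A_n(Q)$ be the supremum over $\mathcal S(Q)$ of $\mathrm{MISE}(\hat r_h)$ at this ideal bandwidth, and let $P_K=\frac54\{C(K)^4d_K^2\}^{1/5}$.

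**Theorem 3** *Let $K\ge0$ and $Q\to\infty$. Then $\mathcal A_n(Q)/\mathcal M_n(Q)$ converges to*

(i) *$P_K/P_*$, if $Q\ll n^{5/6}$;*

(ii) *$1$, if $n^{5/6}\ll Q\ll n^{5/2}$;*

(iii) *the number*
$$\varrho(s_0)=\frac{\sup_{\mathcal G}2\{C(g)-C(g*\phi_{s_0^2/2})\}}{\sup_{\mathcal G}\{C(g)-C(g*\phi_{s_0^2})\}},$$
*if $s\to s_0\in(0,\infty)$. Moreover $1<\varrho(s_0)\le2$, and $\varrho(s_0)\to2$ as $s_0\to\infty$.*

The infimum of $P_K/P_*$ over nonnegative kernels is the Epanechnikov value, approximately $1.40$.

### 3.2 The solve-the-equation rule

We recall the selector $h_{SJ_1}$ of MC, a version of the rule of Sheather and Jones (1991), without binning or boundary reflection. Let $L$ be the density proportional to $(1-x^2)_+^8$, and let
$$\hat\Psi_k(\gamma)=\frac1{m^2\gamma^{k+1}}\sum_{i,j}L^{(k)}\Big(\frac{F_{0n}(X_i)-F_{0n}(X_j)}\gamma\Big).$$
The selector is a positive root of
$$d_K^2\,m\,h^5\,\hat\Psi_4(\gamma_2)=C(K)\{1+\lambda\hat\Psi_0(\gamma_1)\},\tag{4}$$
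where, for positive constants $c_1,c_2$,
$$\gamma_1=c_1\{-\hat\Psi_4(p_4)/\hat\Psi_2(p_2)\}^{1/3}h^{5/3},\qquad\gamma_2=c_2\{-\hat\Psi_4(p_4)/\hat\Psi_6(p_6)\}^{1/7}h^{5/7}.$$

The pilot $p_k$ is a constant times $[\{1+\lambda\|B\|^2\}/\{m\|B^{(k/2+1)}\|^2\}]^{1/(k+3)}$. The reference density $B$ mixes the $\mathrm{Beta}(j,15-j)$ densities, $1\le j\le14$. Its weights are the increments, between multiples of $1/14$, of a kernel estimate of $R$. That estimate has bandwidth proportional to $(m\|\hat\beta'\|^2)^{-1/3}$, where $\hat\beta$ is a beta density fitted by moments to the $F_{0n}(X_j)$.

**Theorem 4** *If $n^{11/5}\le Q\ll n^{5/2}$, then for any choice of root in (4),*
$$\sup_{\mathcal S(Q)}\mathrm{MISE}(\hat r_{h_{SJ_1}})\ge(1-o(1))\,\kappa_0Q^{1/5}.$$

The right-hand side is asymptotically the maximal risk of the zero estimator. It exceeds $\mathcal M_n(Q)$ by a factor of order $nQ^{-2/5}$, which is $n^{3/25}$ at $Q=n^{11/5}$, although the bandwidth that the rule aims at is minimax there. That plug-in rules can inherit oversmoothing from their pilots was stressed by Loader (1999). Here the pilots are too wide because the reference has a fixed number of components.

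## 4 A simulation model revisited

In model (a) of MC, $r$ is the $\mathrm{Beta}(14,17)$ density. Beta integrals give
$$C(r)\approx3.172,\qquad C(r'')\approx3.53\times10^4,\qquad J(r)=14.5\,C(r)\approx46.0 .$$
Table 1 compares the minimized AMISE, for the Epanechnikov kernel, with $J(r)/n$ and with the Monte Carlo errors that MC report for their two selectors.

**Table 1** Asymptotic terms and reported errors for model (a)

| $(n,m)$ | min AMISE | $J(r)/n$ | $h_{SJ_1}$ | $h_{SJ_2}$ |
|---|---|---|---|---|
| (50, 50) | 0.486 | 0.920 | 0.844 | 0.552 |
| (100, 50) | 0.331 | 0.460 | 0.549 | 0.380 |
| (100, 100) | 0.279 | 0.460 | 0.532 | 0.372 |
| (100, 200) | 0.252 | 0.460 | 0.528 | 0.363 |
| (200, 200) | 0.160 | 0.230 | 0.279 | 0.200 |
| (400, 200) | 0.109 | 0.115 | 0.174 | 0.135 |

The omitted term exceeds the whole minimized AMISE in every row, and for $m=n$ it does so up to $n\approx1200$. It does not involve $m$, which agrees with the asymmetry that MC observed. At $n=100$, quadrupling $m$ lowers the AMISE by 24% but the reported errors by less than 5%. These columns are asymptotic terms, not finite-sample bounds.

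## 5 Proofs

The variables $U_i=F_0(X_{0i})$ are uniform. Let $G_n$ be their empirical distribution function, so that $F_{0n}(X_j)=G_n(F_0(X_j))$ almost surely. We write $\mathcal F$ for the Fourier transform, $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product and $c$ for positive constants. Under (R1), $1\le\|r\|\le\|r'\|\le\|r''\|$.

**Lemma 1** *Every compactly supported density $g\in H^2(\mathbb R)$ satisfies*
$$C(g)\le\kappa_0C(g'')^{1/5},\qquad C(g')\le\kappa_1C(g'')^{3/5}.$$
*Both constants are sharp, also among $C^\infty$ densities.*

**Lemma 2** *For $1/n\le h\le1$,*
$$E\|\hat r_h-(K_h*r)\circ G_n^{-1}\|^2\le c\,C(r)/(nh).$$

**Lemma 3** *For fixed $w>0$, uniformly in $r$,*
$$E\langle(\phi_{w/n}*r)\circ G_n^{-1},r\rangle\ge\langle\phi_{(w+1/4)/n}*r,r\rangle-o(\sqrt n).$$
*The two sides differ by $o(\sqrt n)$ if the support of $r$ shrinks to $1/2$.*

*Proof of Lemma 1* For $j=0,1$ let $q_j(y)=C(y^{(j)})-C(y'')$. We show that its maximum over such densities is
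$$\mu_0=\frac1{2(\ell_0-\tanh\ell_0)},\qquad\mu_1=\frac3{2\ell_1^3},$$
respectively. Applying this to $\delta g(\delta\,\cdot)$ and optimizing over $\delta$ gives the sharp inequalities. Mollification gives the last assertion.

Consider the following functions on $[-\ell,\ell]$, extended by zero:
$$y_0=\mu\Big(1-\frac{\cos x}{2\cos\ell}-\frac{\cosh x}{2\cosh\ell}\Big),\qquad y_1=\mu\Big(1-\frac{\cos x}{\cos\ell}+\frac{\ell^2-x^2}2\Big).\tag{5}$$
Take $\ell=\ell_j\in(\pi,3\pi/2)$ and $\mu=\mu_j$. Then $y_j$ has integral one and vanishes at $\pm\ell$ with its first two derivatives. It is nonnegative, since $y_j'\le0$ on $[0,\pi]$ and $y_j''\ge0$ on $[\pi,\ell]$. On $(-\ell,\ell)$ it solves
$$y^{(4)}-(-1)^jy^{(2j)}+\mu=0,\tag{6}$$
so integration by parts gives $q_j(y_j)=\mu_j$.

For the converse, maximize $q_j$ over densities in $H^2(\mathbb R)$ supported in $[-T,T]$, with $T$ large. Since $|\mathcal Fy|\le1$, we have $q_j(y)\le c-C(y'')/2$. By compactness a maximizer $y$ exists, with value $\mu\ge\mu_j$.

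The derivative $y'$ vanishes wherever $y$ does. Hence the restrictions $y_{[i]}$ of $y$ to the components of $\{y>0\}$ lie in $H^2$, and
$$\mu=\sum_iq_j(y_{[i]})\le\mu\sum_i\Big(\int y_{[i]}\Big)^2 .$$
There is therefore only one component, which we translate to $(-\ell,\ell)$.

The function $y$ maximizes $q_j(y)-\mu(\int y)^2$ over the nonnegative cone. So (6) holds on $(-\ell,\ell)$, and its left-hand side is a nonnegative distribution on $(-T,T)$. These properties pass to the even part of $y$, which we again call $y$. On $(-\ell,\ell)$ it equals $\mu+\alpha\cos x+\beta\cosh x$ if $j=0$, and $\beta+\alpha\cos x-\mu x^2/2$ if $j=1$.

If $\ell\ge1$, then $\int_0^1|y|\le1$ bounds $|\alpha|$ by an absolute constant, by equivalence of norms in dimension three. The conditions $y'(\ell)=0$ and $\int y=1$ give $2\mu\ell=1-4\alpha\sin\ell$ for $j=0$, and $\mu\ell=-\alpha\sin\ell$ for $j=1$. Thus $\ell$ is bounded independently of $T$, and $\ell<T$.

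Now $y^{(4)}$ is a measure near $\ell$, so $y''$ is continuous there and $y(\ell)=y'(\ell)=y''(\ell)=0$. These conditions force the form (5), with $\ell$ a positive root of the corresponding equation. Finally $\int y=1$ gives $\mu=1/\{2(\ell-\tanh\ell)\}$ or $\mu=3/(2\ell^3)$, and hence $\mu\le\mu_j$. □

*Proof of Lemma 2 and Theorem 1* Given the reference sample, $\hat r_h$ has mean
$$\bar r(t)=\int K_h(t-G_n(u))r(u)\,du .$$
Let $\xi$ be an independent uniform variable and put $t_*=G_n(U_1)-\xi/n$. The rank of $U_1$ is uniform and independent of $G_n$. Hence $t_*$ is uniform and independent of $G_n$, and $G_n^{-1}(t_*)=U_1$. Expected integrals in $t$ can therefore be computed by evaluating at $t_*$, conditioning on $U_1=x$ and integrating in $x$. Write $\|\cdot\|_P$ for the $L^2(P)$ norm.

Put $D(u)=n^{-1}\sum_{i\ge2}(1\{U_i\le u\}-u)$ and $z=x-u$. Then $t_*-G_n(u)=z+\Delta$, where $\Delta=D(x)-D(u)+O(1/n)$ with a nonrandom bound on the last term. Rosenthal's inequality and $nh\ge1$ give
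$$E(|\Delta|^p\mid x)\le c_p\{(|z|+h)/n\}^{p/2},\qquad P(|\Delta|>|z|/2\mid x)\le c(1+|z|/h)^{-12}.$$
By (K),
$$|K_h(z+\Delta)-K_h(z)-K_h'(z)\Delta|\le c\,\Delta^2h^{-3}\big[(1+|z|/h)^{-4}+1\{|\Delta|>|z|/2\}\big].$$
The conditional $L^2$ norm of this bound is at most $c(nh)^{-1}h^{-1}(1+|z|/h)^{-2}$. The inequalities of Minkowski and Young then yield
$$\bar r(t_*)=(K_h*r)(x)+\int K_h'(x-u)\{D(x)-D(u)\}r(u)\,du+e_1,\qquad\|e_1\|_P\le\frac{c\|r\|}{nh}.\tag{7}$$
In the same way, the integral in (7) has norm at most $\|r\|\int|K_h'(z)|(|z|/n)^{1/2}dz\le c\|r\|(nh)^{-1/2}$. Since $E\|\hat r_h-\bar r\|^2\le C(K)/(mh)$, Lemma 2 follows. We also obtain $E\|\bar r\|^2\le cC(r)$.

Next let $\zeta=t_*-x=D(x)+O(1/n)$. Taylor's formula gives
$$|r(t_*)-r(x)-r'(x)\zeta|\le\int|r''(x+y)|\,(|\zeta|-|y|)_+\,dy .$$
The conditional $L^2$ norm of $(|\zeta|-|y|)_+$ is at most $c\min(n^{-1/2},n^{-3/2}y^{-2})$, whose integral is $O(1/n)$. Hence
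$$r(t_*)=r(x)+r'(x)D(x)+e_2,\qquad\|e_2\|_P\le c\|r''\|/n.\tag{8}$$

The terms in $D$ in (7) minus (8) form the conditionally centred sum $n^{-1}\sum_{i\ge2}\{\psi_x(U_i)-\int_0^1\psi_x\}$, where
$$\psi_x(y)=\int K_h'(x-u)(1\{y\le x\}-1\{y\le u\})r(u)\,du-r'(x)1\{y\le x\}.$$
Replacing $r(u)$ by $r(x)$ turns the integral into $-r(x)K_h(x-y)$. The error has $L^2(dx\,dy)$ norm at most
$$\|r'\|\int|K_h'(z)|\,|z|\,(2|z|)^{1/2}dz\le c\sqrt h\,\|r'\| .$$
For uniform $y$, the variance of $r(x)K_h(x-y)+r'(x)1\{y\le x\}$, integrated in $x$, is
$$C(K)C(r)/h+J(r)+O\big(C(r)+\|r\|\|r'\|+hC(r')\big).$$
The last error term covers the mass of $K_h^2$ outside $[0,1]$, because $r(x)^2\le\min(x,1-x)C(r')$. The whole error is $O(\sqrt h\{C(r)/h+C(r')\})$. The centred sum is orthogonal to $(K_h*r-r)(x)$. This accounts for all of $\Lambda$ except $C(K)/(mh)$, within the stated error.

It remains to evaluate
$$E\|\hat r_h-\bar r\|^2=\frac1m\Big\{\frac{C(K)}h-E\int r(u)k(G_n(u))\,du-E\|\bar r\|^2\Big\},$$
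where $k(y)=\int_{t\notin[0,1]}K_h^2(t-y)\,dt$. For uniform $u$, $G_n(u)$ is uniform on $\{0,1/n,\dots,1\}$, so $E\int_0^1k^2(G_n(u))\,du\le c/h$. By the Cauchy–Schwarz inequality, the display equals $C(K)/(mh)+O(\sqrt h\,C(r)/(nh))$. Adding it to $E\|\bar r-r\|^2$ proves Theorem 1. □

*Proof of Lemma 3* Let $v(t)=\{t(1-t)\}_+$. Whenever $t_n\to t\in[0,1]$, the variable $\sqrt n(G_n^{-1}(t_n)-t_n)$ converges in law to $N(0,v(t))$. Since $\phi_w$ is bounded and Lipschitz,
$$E\phi_{w/n}(G_n^{-1}(t)-u)=\phi_{(w+v(t))/n}(t-u)+o(\sqrt n)$$
uniformly in $t$ and $u$. As $\int r=1$, the difference between the two inner products in the lemma is
$$\iint r(t)r(u)k_t(t-u)\,dt\,du+o(\sqrt n),\qquad k_t=\phi_{(w+v(t))/n}-\phi_{(w+1/4)/n}.$$
This proves the second assertion.

Each $k_x$ has a nonnegative Fourier transform. Therefore $\iint_{I_x\times I_x}r(t)r(u)k_x(t-u)\,dt\,du\ge0$, where $I_x$ is the interval of length $\delta=n^{-1/4}$ centred at $x$. Integrate this over $x\in\mathbb R$ and divide by $\delta$. The resulting kernel differs from $k_t(t-u)$ by $O(\sqrt n\,\delta+1/\delta)=o(\sqrt n)$, uniformly, because $|k_x-k_t|\le c\sqrt n|x-t|$ and $|z\,k_t(z)|\le c$. The first assertion follows. □

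*Proof of Theorem 2* Put
$$\sigma=Q^{-1/5},\qquad a_n=Q^{9/25}n^{-4/5},\qquad d_n=Q^{3/5}/n,\qquad h_1=\sigma(n\sigma)^{-1/5},$$
so that $a_n=h_1^4Q=1/(n\sigma h_1)$. Passing to subsequences, we may suppose that $Q/n^{5/6}$ and $s$ converge in $[0,\infty]$. There are three cases:

- (A) $Q=O(n^{5/6})$, so that $d_n=O(a_n)$;
- (B) $n^{5/6}\ll Q\ll n^{5/2}$, so that $a_n\ll d_n$;
- (C) $s\to s_0\in(0,\infty]$, so that $a_n\ll Q^{1/5}$.

By Plancherel's identity, $0\le s^2C(g')-\{C(g)-C(g*\phi_{s^2})\}\le s^4/2$ on $\mathcal G$. In (A) and (B), the right-hand side of (1) is thus equivalent to
$$\sup_{g\in\mathcal G}\Big[\tfrac14d_nC(g')+Pa_nC(g)^{4/5}\{1-C(g'')\}^{1/5}\Big].\tag{9}$$
Formula (2) follows from (1), (9) and Lemma 1. For its first line, note that $\sup\{C(g):C(g'')=x\}=\kappa_0x^{1/5}$ and that $x^{4/25}(1-x)^{1/5}$ is largest at $x=4/9$.

In (A) and (B), Theorem 1 and Lemma 1 give, uniformly over $\mathcal S(Q)$,
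$$\mathrm{MISE}(\hat r_h)=(1+o(1))\Lambda+o(d_n)\qquad\text{if }h\to0,\ nh\to\infty.\tag{10}$$

**Step 1. Upper bound in (B) and (C).** In (B), $\Lambda\le ch^4Q+cQ^{1/5}/(nh)+\kappa_1d_n/4$. The first two terms are $o(d_n)$ under (3).

In (C), take the Gaussian kernel with $h^2=1/(4n)$, and let $y=\phi_{1/(4n)}*r$. We have $E\|y\circ G_n^{-1}\|^2=\|y\|^2\le C(y)$ and $\langle\phi_{1/(2n)}*r,r\rangle=C(y)$. Lemmas 1–3, with $w=1/4$, give
$$\mathrm{MISE}(\hat r_h)\le C(r)-C(y)+o(Q^{1/5}).$$
Rescaling $r$ to $\sigma r(\sigma\,\cdot)\in\mathcal G$ gives the upper bound in (1).

**Step 2. Upper bound in (A).** Fix a small $\epsilon>0$. Choose $K$ such that $\mathcal FK$ is even, smooth, compactly supported and equal to one on some interval $[-\delta,\delta]$, with
$$(1-\omega^2)_+\le\mathcal FK(\omega)\le1,\qquad C(K)\le\frac8{15\pi}+\epsilon .$$
Let $M$ be a smooth, symmetric, compactly supported density, and let $b=(h_1\sigma)^{1/2}$. Set
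$$g=\sigma(M_b*r)(\sigma\,\cdot)\in\mathcal G,\qquad x=1-C(g''),\qquad y=C(g).$$
Since $b\ll\sigma$ and $1-(\mathcal FM)^2(b\omega)\le cb^2\omega^2$, we have
$$\sigma C(r)=y+o(1),\qquad\sigma^3C(r')=C(g')+o(1).$$

Let $h=\alpha h_1$ with $\alpha\in[\epsilon,1/\epsilon]$. Since $b\gg h$, we have $1\{|\omega|>\delta/h\}+(\mathcal FM)^2(b\omega)\le1+o(1)$ uniformly in $\omega$. Therefore
$$\|K_h*r-r\|^2\le\frac{h^4}{2\pi}\int_{|\omega|>\delta/h}\omega^4|\mathcal Fr|^2\le h^4Q\{x+o(1)\}.$$
By (10), uniformly in $r$ and $\alpha$,
$$\mathrm{MISE}(\hat r_h)\le a_n\{\alpha^4x+C(K)y/\alpha\}+\tfrac14d_nC(g')+o(a_n).\tag{11}$$

Use a fraction $\epsilon$ of each sample to compute $\hat r_{h_1}$, restricted to $[0,1]$. Its MISE is $O(a_n)$. The pilot $\check r=M_b*\hat r_{h_1}$ then satisfies
$$C(\check r-M_b*r)=O_P(a_n)=o_P(1/\sigma),\qquad C(\check r''-(M_b*r)'')=O_P(a_n/b^4)=o_P(Q).$$
So $\hat x=1-C(\check r'')/Q$ and $\hat y=\sigma C(\check r)$ are uniformly consistent for $x$ and $y$.

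Let $\hat\alpha$ minimize $\alpha^4\hat x+C(K)\hat y/\alpha$ over $[\epsilon,1/\epsilon]$, and compute $\hat r_{\hat\alpha h_1}$ from the remaining data. Conditionally on the pilot, (11) applies with an extra factor $(1-\epsilon)^{-1}$. Since $x$ and $y$ are bounded,
$$\min_{\epsilon\le\alpha\le1/\epsilon}\{\alpha^4x+C(K)y/\alpha\}\le5\{C(K)y/4\}^{4/5}x^{1/5}+O(\epsilon)\le Py^{4/5}x^{1/5}+O(\epsilon).$$
Letting $\epsilon\to0$ gives the upper bound (9).

**Step 3. A family of alternatives.** By mollification, it suffices to prove the lower bound for each fixed $C^\infty$ function $g\in\mathcal G$ with $C(g'')<1$. Let $r(t)=\sigma^{-1}g((t-\frac12)/\sigma)$, with distribution function $R$. Fix $F=R\circ H$, where $H$ is the standard normal distribution function. The second sample will carry no information about the parameters below.

Choose a smooth $\chi$ on $[0,1]$, antisymmetric about $1/2$ and zero near $1/2$, with $\int_0^{1/2}\chi=1/2$ and $I:=\int_0^1\chi^2\le1+\epsilon$. Let $T$ be an increasing diffeomorphism of $[0,1]$ that is the identity outside an $O(\sigma)$ neighbourhood of $1/2$. For bounded $\theta_0$, put
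$$F_0=G\circ H,\qquad G(u)=T^{-1}(u)+\frac{\theta_0}{\sqrt n}\int_0^u\chi .$$
For large $n$, (F1) and (R1) hold, and the relative density is
$$r_\theta(t)=\tilde r\Big(t-\frac{\theta_0}{2\sqrt n}\Big),\qquad\tilde r=(r\circ T)\,T'.\tag{12}$$
In (B) and (C) we take $T$ to be the identity, so all these pairs belong to $\mathcal S(Q)$.

**Step 4. Lower bound in (C).** Give $\theta_0$ the uniform prior on $[-A,A]$. The likelihood ratio $\mathcal L_n$ with respect to $\theta_0=0$ satisfies
$$\log\mathcal L_n(\theta)=\theta Z_n-I\theta^2/2+o_P(1)$$
uniformly on this interval, where $Z_n$ converges in law to $N(0,I)$.

The Bayes risk equals $\frac12E\|r_\theta-r_{\theta'}\|^2$, where $\theta$ and $\theta'$ are conditionally independent draws from the posterior. Their joint density is
$$\frac1{2A}E_0\Big[\mathcal L_n(\theta)\mathcal L_n(\theta')\Big/\int_{-A}^A\mathcal L_n\Big].$$
Apply Fatou's lemma and enlarge the limiting denominator to an integral over $\mathbb R$. The lower limit of this density is then at least $(2A)^{-1}\phi_{2/I}(\theta-\theta')$ on $[-A,A]^2$.

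By (12), $\sigma\|r_\theta-r_{\theta'}\|^2=C(g(\cdot+s(\theta-\theta'))-g)$. Apply Fatou's lemma again, then let $A\to\infty$ and $\epsilon\to0$. This gives
$$\liminf\sigma\mathcal M_n(Q)\ge C(g)-C(g*\phi_{s_0^2}),$$
where the last term is zero if $s_0=\infty$.

**Step 5. The prior in (A).** The mean-zero functions in $H_0^2(0,1)$ have codimension three in the periodic space $H^2$. By the min–max principle and approximation, for each $k$ there are orthonormal mean-zero functions $\varphi_1,\dots,\varphi_{k-1}\in C_c^\infty(0,1)$ with $C(\varphi_j'')\le\{\pi(j+4)\}^4$. Put $v_j=k^2/j^2-1$, and fix $k$ so large that
$$\sum_j\frac{v_j}{1+v_j}\ge(1-\epsilon)\frac{2k}3,\qquad\sum_jv_jC(\varphi_j'')\le(1+\epsilon)\frac{2\pi^4k^5}{15}.$$
Define $\eta$ by
$$\frac{2\pi^4}{15}\,\frac{C(r)}n\Big(\frac k\eta\Big)^5=(1-2\epsilon)\{Q-C(r'')\}.\tag{13}$$
Then $\eta\asymp h_1$, so $n^{-1/2}\ll\eta\ll\sigma$.

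Cover the support of $r$ by $O(\sigma/\eta)$ adjacent cells $[t_l,t_l+\eta]$, and set
$$\varphi_{lj}=\eta^{-1/2}\varphi_j\Big(\frac{\cdot-t_l}\eta\Big),\qquad w=\frac1{\sqrt n}\sum_{l,j}\theta_{lj}\varphi_{lj},\qquad T(t)=t+\int_0^tw .$$
Take the $\theta_{lj}$ independent, with smooth compactly supported densities that do not depend on $l$ or $n$. They have mean zero, variance $v_j$ and Fisher information at most $(1+\epsilon)/v_j$; smoothly truncated normal densities will do.

Uniformly in the parameters, $w^{(i)}=O(\eta^{2-i}/\sigma^2)$ for $i=0,1,2$, and $T$ maps each cell onto itself. Hence
$$\tilde r''=r''(T)T'^3+3r'(T)T'w'+r(T)w''=r''+rw''+o(\sigma^{-3})$$
on an interval of length $O(\sigma)$. Also $\int r''rw''=\int(rr'')''w=o(Q)$. Therefore
$$C(r_\theta'')=C(r'')+\int r^2(w'')^2+o(Q).$$

The integral is a sum of independent cell contributions, each $O(Q\eta/\sigma)$. By (13), its mean is at most $(1-\epsilon+o(1))\{Q-C(r'')\}$. Hoeffding's inequality shows that the prior probability of leaving $\mathcal S(Q)$ is at most $\exp\{-c(n\sigma)^{1/5}\}$.

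By Lemma 1, any estimator may be projected onto the ball $\{\|y\|^2\le\kappa_0/\sigma\}$ without increasing its risk on $\mathcal S(Q)$. Its loss is then $O(1/\sigma)$ for all parameter values. The exceptional event thus contributes $o(a_n)$, and it suffices to bound the Bayes risk.

**Step 6. Lower bound in (A) and (B).** Give $\theta_0$ an independent, smooth, compactly supported prior with Fisher information at most $\epsilon$. For a smooth functional $\psi$ and a coordinate $\theta_i$ with prior $\pi_i$, the van Trees inequality (Gill and Levit 1995) states that
$$E\{\hat\psi-\psi(\theta)\}^2\ge\frac{(E\,\partial_i\psi)^2}{E\,\mathcal I_i(\theta)+\mathcal I(\pi_i)}.$$
Here $\mathcal I_i(\theta)$ is the information in the sample about $\theta_i$, and $\mathcal I(\pi_i)$ is that of the prior.

Let $e=-r'/\|r'\|$. We have $\mathcal I_0=I+o(1)$. By (12), integration by parts and $n^{-1/2}\ll\sigma$,
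$$\partial_0\langle r_\theta,e\rangle=\frac{\langle r_\theta,e'\rangle}{2\sqrt n}=(1+o(1))\frac{\|r'\|}{2\sqrt n}.$$
Consequently
$$E\langle\hat r-r_\theta,e\rangle^2\ge(1-O(\epsilon)-o(1))\,\tfrac14d_nC(g').\tag{14}$$
This settles (B).

In (A), let $\Phi_{lj}=\int_0^\cdot\varphi_{lj}$, which is supported on one cell and has norm $O(\eta)$. At the point $u=T(t)$, the score of one reference observation for $\theta_{lj}$ is
$$n^{-1/2}\{-\varphi_{lj}/T'+w'\Phi_{lj}/T'^2\}(t),$$
so $\mathcal I_{lj}=1+o(1)$. Moreover,
$$\partial_{lj}\tilde r=n^{-1/2}\{r(T)\varphi_{lj}+r'(T)T'\Phi_{lj}\},$$
and the shift in (12) is $o(\eta)$. Thus $\partial_{lj}\langle r_\theta,\varphi_{lj}\rangle=n^{-1/2}\{r(t_l)+o(1/\sigma)\}$ uniformly. Summing the van Trees bounds and using (13),
$$\begin{aligned}\sum_{l,j}E\langle\hat r-r_\theta,\varphi_{lj}\rangle^2&\ge(1-O(\epsilon)-o(1))\,\frac{C(r)}{n\eta}\,\frac{2k}3\\&=(1-O(\epsilon)-o(1))\,Pa_nC(g)^{4/5}\{1-C(g'')\}^{1/5}.\end{aligned}\tag{15}$$

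The $\varphi_{lj}$ are orthonormal and have mean zero on their cells. Poincaré's inequality therefore gives $\sum_{l,j}\langle e,\varphi_{lj}\rangle^2\le\eta^2C(e')\to0$. So the Gram matrix of $e$ and the $\varphi_{lj}$ has norm $1+o(1)$, and (14) and (15) can be added. Letting $\epsilon\to0$ gives (9). □

*Proof of Theorem 3* Let $h=h_{\rm AMISE}(r)$. Since $h^5\asymp C(r)/\{nC(r'')\}$ and $Q=O(n^{5/2})$, we have $h\to0$ and $nh\to\infty$ uniformly over $\mathcal S(Q)$. By Lemma 1,
$$\mathrm{AMISE}(h)=P_KC(r'')^{1/5}\Big(\frac1m+\frac{C(r)}n\Big)^{4/5}\le(1+o(1))P_K\kappa_0^{4/5}a_n .$$
Also $\|K_h*r-r\|^2\le h^4d_K^2C(r'')/4$, with asymptotic equality for $r=\sigma^{-1}g((\cdot-\frac12)/\sigma)$ and fixed $g\in\mathcal G$. For such $r$ we have $J(r)\sim C(r')/4$. Parts (i) and (ii) now follow from (10), Lemma 1 and (2).

In (iii), $a_n=o(\sqrt n)$, so Lemma 2 gives $E\|\hat r_h-r\circ G_n^{-1}\|^2=o(\sqrt n)$. Hence
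$$\mathrm{MISE}(\hat r_h)=2C(r)-2E\langle r\circ G_n^{-1},r\rangle+o(\sqrt n).$$
Replacing the first $r$ in the inner product by $\phi_{w/n}*r$ changes it by at most $w\|r''\|\|r\|/(2n)=O(w\sqrt n)$. Apply both parts of Lemma 3 and let $w\to0$. Then $\sigma\mathcal A_n(Q)$ tends to the numerator of $\varrho(s_0)$, while $\sigma\mathcal M_n(Q)$ tends to the denominator by Theorem 2.

Put $x=e^{-s_0^2\omega^2/2}$. The quantities under the two suprema are
$$V=\frac1{2\pi}\int2(1-x)|\mathcal Fg|^2,\qquad W=\frac1{2\pi}\int(1-x^2)|\mathcal Fg|^2 .$$
Clearly $V\le2W$. The Cauchy–Schwarz inequality gives $V-W\ge W^2/(4\kappa_0)$, so $\varrho>1$. As $s_0\to\infty$, the two suprema tend to $2\kappa_0$ and $\kappa_0$. □

*Proof of Theorem 4* Fix $g\in\mathcal G$ and take $r=\sigma^{-1}g((\cdot-\frac13)/\sigma)$, where $\sigma\le n^{-11/25}$. The values $F_{0n}(X_j)$ lie in an interval of length $O_P(\sigma)$ that converges to $1/3$. The fitted density $\hat\beta$ concentrates, so the bandwidth used for the weights of $B$ tends to zero. Thus $B$ converges to the $\mathrm{Beta}(5,10)$ density, a polynomial of degree 13.

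It follows that $p_k\asymp n^{-1/(k+3)}\gg\sigma$ and $\hat\Psi_k(p_k)\sim L^{(k)}(0)p_k^{-k-1}$ in probability, for $k=2,4,6$. Therefore, in probability and uniformly in $h$,
$$\gamma_1\asymp n^{4/105}h^{5/3},\qquad\gamma_2\asymp n^{-4/441}h^{5/7}.$$

Fix $A>0$ and suppose that (4) has a root $h\le A\sigma$. Then $\gamma_1=o_P(\sigma)$. Cover the data by $O_P(\sigma/\gamma_1)$ cells of length $\gamma_1/2$. Keeping only the pairs within a cell and applying the Cauchy–Schwarz inequality gives $1/\hat\Psi_0(\gamma_1)=O_P(\sigma)$.

On the other hand, $\hat\Psi_4(\gamma_2)\le c\gamma_2^{-5}$. Equation (4) would then imply
$$1=O_P\big(n^{461/441}\sigma h^{10/7}\big)=O_P\big(n^{461/441-187/175}\big)=o_P(1).$$
So the probability that such a root exists tends to zero, and $h_{SJ_1}/\sigma\to\infty$ in probability.

Since $\|\hat r_h\|^2\le C(K)/h$ for every $h$, we obtain $\sigma\|\hat r_{h_{SJ_1}}-r\|^2\to C(g)$ in probability. Fatou's lemma and $\sup_{\mathcal G}C(g)=\kappa_0$ complete the proof. □

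## References

Bobkov, S., Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the American Mathematical Society*, *261*(1259).

Bouin, E., Dolbeault, J., Schmeiser, C. (2018). A variational proof of Nash's inequality. arXiv:1811.12770.

Cao, R., Janssen, P., Veraverbeke, N. (2000). Relative density estimation with censored data. *The Canadian Journal of Statistics*, *28*, 97–111.

Carlen, E. A., Loss, M. (1993). Sharp constant in Nash's inequality. *International Mathematics Research Notices*, *1993*, 213–215.

Ćwik, J., Mielniczuk, J. (1993). Data-dependent bandwidth choice for a grade density kernel estimate. *Statistics & Probability Letters*, *16*, 397–405.

Efromovich, S. Y., Pinsker, M. S. (1982). Estimation of square-integrable probability density of a random variable. *Problems of Information Transmission*, *18*, 175–189.

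Gill, R. D., Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, *1*, 59–79.

Golubev, G. K., Nussbaum, M. (1990). A risk bound in Sobolev class regression. *The Annals of Statistics*, *18*, 758–778.

Handcock, M., Janssen, P. (2002). Statistical inference for the relative density. *Sociological Methods & Research*, *30*, 394–424.

Holzmann, H., Meister, A. (2026). Local polynomial density ratio estimation. arXiv:2609.38412.

Klopp, O., Tsybakov, A. B., Verzelen, N. (2017). Oracle inequalities for network models and sparse graphon estimation. *The Annals of Statistics*, *45*, 316–354.

Kubokawa, T., Marchand, É., Strawderman, W. E. (2015). On predictive density estimation for location families under integrated squared error loss. *Journal of Multivariate Analysis*, *142*, 57–74.

Loader, C. R. (1999). Bandwidth selection: classical or plug-in? *The Annals of Statistics*, *27*, 415–438.

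Molanes-López, E. M., Cao, R. (2008). Plug-in bandwidth selector for the kernel relative density estimator. *Annals of the Institute of Statistical Mathematics*, *60*, 273–300.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, *16*, 120–133.

Sheather, S. J., Jones, M. C. (1991). A reliable data-based bandwidth selection method for kernel density estimation. *Journal of the Royal Statistical Society, Series B*, *53*, 683–690.
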